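# An ultraspherical solver for the Dirichlet Poisson problem with $\mathcal O(n^2)$ operations per solve at every tolerance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $n\times n$ ultraspherical discretization of the Poisson equation on a square with homogeneous Dirichlet conditions. Qin (2025) obtained, under a smoothness assumption, a number $k_\epsilon$ of alternating direction implicit (ADI) iterations that meets an absolute tolerance $\epsilon$ for all $n$. We remove the assumption and prove that $k_\epsilon=\mathcal O(\log^2(1/\epsilon))$ for every square-integrable right-hand side. From a zero initial guess, no shifts improve this order, even for a polynomial solution. We then remove the tolerance from the operation count by applying ADI within a nested dissection of the Chebyshev coefficients. For arbitrary right-hand side coefficients, the new solver attains relative error $\epsilon$ in at most $Cn^2$ operations on floating-point numbers of $\mathcal O(\log(n/\epsilon))$ bits, where $C$ is an absolute constant. Rounding errors are included. The shifts are computed beforehand in $n\,\mathrm{polylog}(n/\epsilon)$ operations.

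## 1. Introduction

The model problem for fast elliptic solvers is

$$u_{xx}+u_{yy}=f,\qquad (x,y)\in[-1,1]^2,\qquad u(\pm1,\cdot)=u(\cdot,\pm1)=0. \tag{1.1}$$

A tensor product discretization with $n^2$ unknowns turns (1.1) into a Sylvester equation. Dense methods solve it in $\mathcal O(n^3)$ operations, while writing down the answer takes $n^2$.

For spectral discretizations, Fortunato & Townsend (2020) reach a tolerance $\epsilon$ in $\mathcal O(n^2\log n\log(1/\epsilon))$ operations with the ADI method. Knook et al. (2024) extend their approach to $hp$ finite elements. Multilevel preconditioners for the Legendre basis (Beuchler, 2002; Beuchler et al., 2004) treat the array of coefficients as a grid and lead to bounds that are at best $\mathcal O(n^2\log(1/\epsilon))$. Rank-structured direct solvers (Xia et al., 2009; Gillman & Martinsson, 2014) have linear cost, with constants that depend on $\epsilon$ through the numerical ranks. For finite differences, marching takes $\mathcal O(n^2)$ operations but is exponentially unstable. Its stabilized form on strips of width $m$ takes $\mathcal O(n^2\log(n/m))$ (Bank & Rose, 1977; Bank, 1977).

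Qin (2025) combines ADI with the ultraspherical spectral (US) method of Olver & Townsend (2013). The main theorem of that paper, in the spirit of Lynch & Rice (1968), states that $k_\epsilon$ iterations reduce the error to $\sqrt3\,\epsilon$, with $k_\epsilon$ independent of $n$. The cost is then $\mathcal O(k_\epsilon n^2)$. The theorem assumes that the eigenvector components of the initial error decay uniformly in $n$, and $k_\epsilon$ depends on this unknown decay. Its proof also sums the squares of these components as if the eigenvectors were orthogonal, although the US matrices are not normal.

We improve this theorem in two steps. Theorem 1 needs neither smoothness nor any information on the conditioning of eigenvectors. It gives explicit shifts with $k_\epsilon=\mathcal O(\log^2(1/\epsilon))$ for every $f$ in a weighted $L^2$ space, and shows that this order is sharp for ADI started from zero.

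Theorem 2 replaces $\mathcal O(k_\epsilon n^2)$ by $Cn^2$, with $C$ independent of $n$, $\epsilon$ and the data, and it bounds the relative error. It uses $\mathcal O(\log(n/\epsilon))$-bit arithmetic and precomputed shifts. The precomputation also fits within $\mathcal O(n^2)$ when $\log(1/\epsilon)\le n^{1/3}$. We know of no earlier spectral Poisson solver with a tolerance-independent linear operation count at this precision.

The solver is assembled from known devices: marching, nested dissection (George, 1973), factored ADI (Benner et al., 2009), and the evaluation of a separable problem on a few lines only (see Rossi & Toivanen, 1999). Recursive low-rank corrections for Sylvester equations appear in Kressner et al. (2019) and Massei & Robol (2024), and the acceleration of ADI by a discrete spectrum is studied by Beckermann & Gryson (2010). The new point is that two ranges meet. With $b$-bit numbers, marching in the right direction is accurate on boxes of side up to a fixed fraction of $b$. On a box of side $m>b$, ADI needs only $\mathcal O(b\log(2m/b))$ shifts, and the resulting costs are summable over all larger scales. The boxes at the low-degree corner are exceptions to both statements, but there is only one per scale.

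Section 2 puts the US equations in a convenient form. Section 3 estimates the spectra and determines the number of ADI iterations. Section 4 constructs and analyses the new solver, and Section 5 concludes.

Throughout, $n\ge2$, and $C$ denotes positive absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. With $w(x)=(1-x^2)^{1/2}$, the symbols $(\cdot,\cdot)_w$ and $\|\cdot\|_w$ refer to $L^2$ with weight $w(x)$ on the interval and $w(x)w(y)$ on the square.

## 2. Ultraspherical spectral method

Let $V_n$ be the space of polynomials of degree at most $n+1$ that vanish at $\pm1$. Given $F\in\mathbb R^{n\times n}$, the US method seeks

$$u_n(x,y)=\sum_{q,q'=0}^{n+1}X_{qq'}T_q(y)T_{q'}(x)\in V_n\otimes V_n \tag{2.1}$$

such that the coefficient of $C^{(2)}_i(y)C^{(2)}_j(x)$ in $\Delta u_n$ equals $F_{ij}$ for $0\le i,j<n$. For (1.1), the $F_{ij}$ are the corresponding coefficients of $f$. Qin (2025) writes this system in the basis $T_q-T_{q+2}$. We use other coordinates, which changes neither $u_n$ nor the polynomials produced by ADI.

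Represent $v=\sum v_qT_q\in V_n$ by $(v_2,\dots,v_{n+1})$. The boundary conditions give

$$v_0=-(v_2+v_4+\cdots),\qquad v_1=-(v_3+v_5+\cdots). \tag{2.2}$$

We have $T_q''=2qC^{(2)}_{q-2}$ and $U_j=(C_j^{(2)}-C^{(2)}_{j-2})/(j+1)$. The coefficient of $U_j$ in $v$ is $(v_j-v_{j+2})/2$, with $2v_0$ in place of $v_0$. Hence the coefficient of $C^{(2)}_{q-2}$ is $2qv_q$ in $v''$ and $-2q(Gv)_q$ in $v$, where

$$(Gv)_q=\frac1{4q}\left(\frac{v_q-v_{q-2}}{q-1}+\frac{v_q-v_{q+2}}{q+1}\right),\qquad 2\le q\le n+1,$$

again with $2v_0$ in place of $v_0$. The array $Y=(X_{qq'})_{q,q'\ge2}$ therefore solves

$$GY+YG^T=H,\qquad H_{qq'}=-\frac{F_{q-2,q'-2}}{4qq'}. \tag{2.3}$$

By (2.2), $X$ is recovered from $Y$ in $\mathcal O(n^2)$ additions, and $\|Y\|_F\le\|X\|_F\le n^C\|Y\|_F$.

The matrix $G$ does not mix even and odd degrees. Number one parity class by $q=q_0+2i$, $0\le i<N$, where $q_0\in\{2,3\}$. The corresponding *parity block* of $G$ is

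$$J+\gamma\, e_0\mathbf 1^T,\qquad (J_{i,i-1},\,J_{ii},\,J_{i,i+1})=\left(\frac{-1}{4q(q-1)},\ \frac1{2(q^2-1)},\ \frac{-1}{4q(q+1)}\right). \tag{2.4}$$

Here $J$ is tridiagonal, $\gamma=1/4$ for $q_0=2$, and $\gamma=1/24$ for $q_0=3$.

A tridiagonal-plus-one-row structure of this kind was found by Charalambides & Waleffe (2008). Their Theorem 3.11 states that the Gegenbauer tau approximation of the Dirichlet second derivative has real, negative and distinct eigenvalues for every index in $(-1/2,5/2]$. The US method has index $2$, so the eigenvalues of $G$ are positive.

The first $n$ coefficients of a function in the basis $C^{(2)}_j$ vanish exactly when the function is $w$-orthogonal to $V_n$. Thus $G=L^{-1}$, where $L:V_n\to V_n$ is defined by $(Lv,z)_w=(-v'',z)_w$ for $v,z\in V_n$. Let $\Pi$ be the $w$-orthogonal projection onto $V_n$ or $V_n\otimes V_n$. Then

$$\mathcal Lu_n=-\Pi f,\qquad \mathcal L=L\otimes I+I\otimes L. \tag{2.5}$$

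## 3. ADI method

After $k$ ADI steps from zero for $AZ+ZB^T=R$, the error is

$$Z-Z_k=s_k(A)\,Z\,s_k(-B)^{-T}, \tag{3.1}$$

where $s_k$ is the quotient of two monic polynomials of degree $k$ whose roots are the shifts (see Qin, 2025, §3). Our upper bounds use

$$s_k=r_k:=\prod_{j=1}^kc_{p_j},\qquad c_p(z)=\frac{z-p}{z+p},\qquad p_j>0,$$

and we then call the $p_j$ the shifts. Telescoping the identity $Z-c_p(A)Zc_p(B)^T=2p(A+p)^{-1}R(B+p)^{-T}$ gives

$$Z_k=Z-r_k(A)Zr_k(B)^T=\sum_{j=1}^k2p_j(A+p_j)^{-1}r_{j-1}(A)\,R\,r_{j-1}(B)^T(B+p_j)^{-T}. \tag{3.2}$$

### 3.1 Estimates for spectra

We begin with a standard weighted energy computation (cf. Bernardi & Maday, 1989). Since $w'=-x/w$ and $w''=-w^{-3}$, integration by parts gives, for complex $v\in V_n$,

$$\operatorname{Re}(Lv,v)_w=\|v'\|_w^2+\tfrac12\|v/w^2\|_w^2,\qquad |\operatorname{Im}(Lv,v)_w|\le\|v'\|_w\|v/w^2\|_w. \tag{3.3}$$

The numerical range of $L$ therefore lies in $\{z\in\Sigma:\operatorname{Re}z\ge1/2\}$, where $\Sigma=\{z:|\operatorname{Im}z|\le\operatorname{Re}z/\sqrt2\}$. On $\Sigma$ we have $\cos\arg z>3/4$, so

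$$|c_p(z)|^2\le\frac{5/2-3/2}{5/2+3/2}=\frac14\qquad\text{if } z\in\Sigma\text{ and } p/2\le|z|\le2p. \tag{3.4}$$

Nonnormality is handled by the theorem of Crouzeix & Palencia (2017): if a rational function $r$ has no poles on the numerical range of a matrix $A$, then the norm of $r(A)$ is at most $1+\sqrt2$ times the maximum of $|r|$ on that set.

Next let $m\ge2$ and $a\ge0$ be integers. Let $J_I$ be the principal submatrix of $J$ on a set $I$ of consecutive indices in $\{am+1,\dots,(a+1)m-1\}$. The degrees belonging to $I$ satisfy

$$2(am+1)\le q-1<q+1\le3(a+1)m. \tag{3.5}$$

The matrix $J_I$ is self-adjoint for the inner product with weights $4q$. With $v$ extended by zero, its Rayleigh quotient is

$$\sum_q\frac{|v_{q+2}-v_q|^2}{q+1}\Big/\sum_q4q|v_q|^2 .$$

The $j$th eigenvalue of $\operatorname{tridiag}(-1,2,-1)$ of order $|I|$ is $4\sin^2(j\pi/(2|I|+2))$, which lies in $[4j^2/m^2,4]$. By (3.5) and the minimax principle, the $j$th smallest eigenvalue of $J_I$ satisfies

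$$\frac{j^2}{9(a+1)^2m^4}\le\mu_j\le\frac1{4(am+1)^2}. \tag{3.6}$$

The ratio of these two bounds is at most $9m^2/j^2$ if $a\ge1$, and at most $9m^4$ in all cases.

Call a matrix $A$ a *block* if it is a parity block of $G$ or one of the matrices $J_I$. Each block has an inner product $(\cdot,\cdot)_*$ for which

$$n^{-C}\|v\|\le\|v\|_*\le n^C\|v\|,\qquad \operatorname{Re}(Av,v)_*\ge n^{-C}\|v\|_*^2,\qquad\|A\|_*\le2, \tag{3.7}$$

and for which its numerical range lies in $\Sigma$. For $J_I$ this follows from (3.6) with $a=0$ and $m=n$. For a parity block we take $(\cdot,\cdot)_w$. The norm equivalence comes from the expansion in the $U_j$. Moreover, $\|G\|_w\le2$ and $\operatorname{Re}(Gv,v)_w\ge\frac12\|Gv\|_w^2$ by (3.3), while $\|L\|_w\le n^C$ by Markov's inequality.

By (3.7), the Sylvester operator formed from two blocks has an inverse of norm at most $n^C$. For $p,p'>0$ we also have

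$$\|c_p(A)\|_*\le1,\qquad\|(A+p)^{-1}\|_*\le\frac1p,\qquad\|c_p(A)-c_{p'}(A)\|_*\le\frac{2|p-p'|}{p'}. \tag{3.8}$$

The last bound follows from $c_p(z)-c_{p'}(z)=(p'-p)(1+c_p(z))/(z+p')$.

### 3.2 Number of iterations

Let $X_k$ be the Chebyshev coefficient array obtained from $k$ ADI steps for (2.3), started from zero and performed in exact arithmetic.

**Theorem 1.**

*(i) Let $\|f\|_w<\infty$ and let $M\ge1$ be an integer. For $j=0,\dots,M-1$, use the shift $4^{-j}$ exactly $2(M-j)$ times, so that $k=M(M+1)$. Then, for every $n$,*
$$\|X-X_k\|_F\le\tfrac32\,2^{-M}\|f\|_w .$$

*(ii) Let $f=\Delta\big((1-x^2)(1-y^2)\big)$. For every $k\ge1$ there is an $n_0(k)$ such that, for all $n\ge n_0(k)$ and all complex shifts for which the iteration is defined,*
$$\|X-X_k\|_F\ge e^{-C\sqrt k}.$$

*Proof.* In both parts, let $e$ be the polynomial with coefficients $X-X_k$.

(i) Since $c_{1/p}(G)=-c_p(L)$, we have $e=(r(L)\otimes r(L))u_n$ with $r=\prod_jc_{4^j}^{2(M-j)}$. If $z\in\Sigma$ and $4^j/2\le|z|\le2\cdot4^j$ for some $0\le j<M$, then (3.4) gives $|r(z)/z|\le2\cdot4^{-M}$. The same bound holds for $|z|\ge4^M/2$, because $|r|\le1$ on $\Sigma$. The Crouzeix–Palencia theorem yields
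$$\|r(L)L^{-1}\|_w\le5\cdot4^{-M}.$$

Write $L=P+\mathrm iK$ with $P$ and $K$ self-adjoint. By (3.3), $\|P^{-1/2}KP^{-1/2}\|_w\le1/\sqrt2$. The self-adjoint part of $L\otimes L^*$ is therefore $P\otimes P+K\otimes K\ge\frac12P\otimes P$. Expanding the square gives

$$\|\mathcal Lv\|_w^2\ge\|(L\otimes I)v\|_w^2+((P\otimes P)v,v)_w,\qquad v\in V_n\otimes V_n. \tag{3.9}$$

In particular $\|(L\otimes I)u_n\|_w\le\|f\|_w$ by (2.5). As $r(L)$ is a contraction, we obtain
$$\|e\|_w\le5\cdot4^{-M}\|f\|_w,\qquad\|\mathcal Le\|_w\le\|f\|_w .$$
Orthogonality of the Chebyshev polynomials and (3.3), applied in each variable, now give

$$\frac{\pi^2}4\|X-X_k\|_F^2\le\iint\frac{e^2\,dx\,dy}{w(x)w(y)}\le\frac12\left\|\frac e{w(x)^2}\right\|_w^2+\frac12\left\|\frac e{w(y)^2}\right\|_w^2\le(\mathcal Le,e)_w\le5\cdot4^{-M}\|f\|_w^2 .$$

Since $2\sqrt5/\pi<3/2$, part (i) follows.

(ii) Here $u_n=v\otimes v$ for all $n$, with $v=1-x^2$. Let $\mathcal G$ be the inverse of $-d^2/dx^2$ with Dirichlet conditions, acting on $L^2_w\subset L^1$. Its eigenvalues $4/(i\pi)^2$ are simple. The spectral projections are $\psi\mapsto\varphi_i\int\psi\varphi_i$, where $\varphi_i=\sin(i\pi(x+1)/2)$.

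We first show that $G\Pi\to\mathcal G$ in norm. Let $\|\psi\|_w\le1$ and $z=\mathcal G\psi$. For $y\in V_n$ put $\zeta=G\Pi\psi-y$. Then
$$(L\zeta,\zeta)_w=\int(z-y)'(\bar\zeta w)',\qquad\|(\zeta w)'\|_{L^2}\le\|\zeta'\|_w+\|\zeta/w^2\|_w .$$
By (3.3), $\|\zeta\|_w\le C\|(z-y)'\|_{L^2}$, and the same bound follows for $\|G\Pi\psi-z\|_w$. The functions $z'$ have mean zero and uniformly bounded variation, so the functions $z$ form a relatively compact subset of $H_0^1$. They are therefore approximated uniformly from $V_n$, which proves the claim.

Under norm convergence, a simple isolated eigenvalue and its spectral projection are limits of those of the approximating operators (Kato, 1976, Ch. IV, §3.5). Thus $G$ has eigenvalues $\nu_i\to4/(i\pi)^2$, whose rank-one projections $\mathcal E_i$ satisfy, for odd $i$,
$$\frac{\|\mathcal E_iv\|_w}{\|\mathcal E_i\|_w}\longrightarrow\frac{|\int v\varphi_i|}{(\int\varphi_i^2/w)^{1/2}}\ge\frac{32}{(i\pi)^3\sqrt\pi}>\frac1{2i^3}.$$
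Apply $\mathcal E_i\otimes\mathcal E_j$ to (3.1). For odd $i,j$, and for $n$ beyond a threshold independent of the shifts, we get

$$\|e\|_w\ge\frac1{4i^3j^3}\left|\frac{s_k(\nu_i)}{s_k(-\nu_j)}\right|. \tag{3.10}$$

It remains to find a large quotient, for which we use the displacement argument of Beckermann & Townsend (2017). Put $h=k^{-1/2}$ and $i_0=1$, and let $i_{t+1}$ be the least odd integer greater than $e^hi_t$. Then $i_k\le(2k+1)e^{\sqrt k}$. For large $n$, the numbers $x_t=\nu_{i_t}$, $0\le t\le k$, satisfy $x_t/x_{t+1}\ge e^{2h}$.

The matrix $\Gamma_{tt'}=2\sqrt{x_tx_{t'}}/(x_t+x_{t'})$ is positive definite, and Cauchy's determinant formula gives
$$(\Gamma^{-1})_{tt}=\prod_{t'\ne t}\left(\frac{x_t+x_{t'}}{x_t-x_{t'}}\right)^2\le\prod_{j\ge1}\coth^4(jh)\le\exp\left(\frac4h\int_0^\infty\log\coth x\,dx\right)=e^{\pi^2\sqrt k/2}.$$
Its least eigenvalue is therefore at least $e^{-\pi^2\sqrt k/2}/(k+1)$.

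Set $\Gamma'_{tt'}=\Gamma_{tt'}s_k(x_t)/s_k(-x_{t'})$ and write $s_k=\sigma/\tau$. The polynomial $\tau(x)\sigma(-y)-\sigma(x)\tau(-y)$ is divisible by $x+y$, and the quotient has degree less than $k$ in $x$. Hence $\Gamma-\Gamma'$ has rank at most $k$, and $\|\Gamma'\|$ is at least the least eigenvalue of $\Gamma$. Since $|\Gamma_{tt'}|\le1$, some quotient $|s_k(x_t)/s_k(-x_{t'})|$ is at least $e^{-\pi^2\sqrt k/2}/(k+1)^2$. Combining this with (3.10) and $\|e\|_w\le C\|X-X_k\|_F$ proves (ii). $\square$

For $\epsilon<\|f\|_w$, the choice $M=\lceil\log_2(\|f\|_w/\epsilon)\rceil$ gives an error below the $\sqrt3\,\epsilon$ of Qin's theorem. By (ii), an iteration count valid for all $n$ must be of order at least $\log^2(1/\epsilon)$, even if $u$ is assumed to be a polynomial.

**Remark 1.** The convergence in (i) is also uniform in $n$ for the error coefficients $\tilde E$ in the basis $T_q-T_{q+2}=2w^2U_q$. For any polynomial $z$ vanishing on the boundary, (3.3) and (3.9) give
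$$\pi\|\tilde E\|_F\le\|\mathcal Le\|_w\le\|f-z\|_w+5\cdot4^{-M}\sup_n\|(L\otimes I)\Pi z\|_w .$$
The supremum is finite because $\Pi z=z$ for large $n$, and such $z$ are dense in $L^2_w$.

## 4. Implementation by nested dissection

Each ADI step above updates all $n^2$ unknowns. We now arrange the computation so that ADI acts on vectors only.

Fix $0<\epsilon<1$ and an integer $g\ge\log_2n$, and set

$$b=\lceil\log_2(1/\epsilon)\rceil+C_0g,\qquad\eta=2^{-b}. \tag{4.1}$$

We use the standard model of floating-point arithmetic: each operation has relative error at most $\eta$, and there is no overflow or underflow. The integer $C_0$ is an absolute constant chosen last. The constants in the error estimates do not depend on it. Since $n^C\le2^{Cg}$, each quantity of the form $2^{Cg}\eta$ below may be assumed small.

### 4.1 Boxes

Equation (2.3) splits into four equations $\mathcal SY:=AY+YB^T=H$, where $A$ and $B$ are parity blocks. Fix one of them, and let $\Omega=\{0,\dots,N-1\}\times\{0,\dots,N'-1\}$ be its index set. Define $d$ by $n\le2^d<2n$.

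For $1\le\ell\le d$ and $m=2^\ell$, a box of level $\ell$ is a nonempty set
$$Q=\Omega\cap\big(\{am+1,\dots,(a+1)m-1\}\times\{a'm+1,\dots,(a'+1)m-1\}\big).$$
It is a *corner box* if $a=a'=0$. Deleting its *cross*, that is, row $am+m/2$ and column $a'm+m/2$, leaves at most four boxes of level $\ell-1$.

Start from the single box of level $d$, if it is nonempty. Split a box of level $\ell\ge2$ whenever it is a corner box or $m>2g$. From now on, only the boxes produced in this way are used. Those that are not split are *leaves*. A leaf is either a single point or a noncorner box with $m\le2g$. Finally, regard $\Omega$ itself as a corner box of level $d+1$, with $m=2^{d+1}$, whose cross consists of row $0$ and column $0$.

Let $\Omega_\ell$ be the union of the boxes of level $\ell$. Then
$$\emptyset=\Omega_0\subset\Omega_1\subset\dots\subset\Omega_{d+1}=\Omega .$$
The principal submatrix of $\mathcal S$ on a box $Q$ is $\mathcal S_QZ=A_QZ+ZB_Q^T$, where $A_Q$ and $B_Q$ are blocks. Distinct boxes of one level are not coupled by $\mathcal S$, because the only dense row in (2.4) has index $0$. When treating a single box we transpose, if necessary, so that $a\le a'$.

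### 4.2 Choice of shifts

By *geometric shifts for $[x,y]$* we mean all powers of four in $[x/2,2y]$, each repeated $b$ times. There are $\mathcal O(b\log(2y/x))$ of them. By (3.4), they give $|r_k(z)|\le\eta$ for $z\in\Sigma$ with $x\le|z|\le y$. By a *computed eigenvalue* we mean an approximation with relative error at most $n^C\eta$.

The $k=k_Q$ shifts for a box $Q$ are chosen as follows.

1. If $m>b^2$, take geometric shifts covering the numerical range of $B_Q$. By (3.6), or by (3.7) when $Q=\Omega$, their number is $\mathcal O(b\log m)=\mathcal O(b\log(m/b))$.
2. If $m\le b^2$, $Q$ is not a corner box, and $B_Q$ has order greater than $b$, take its $b$ smallest computed eigenvalues. Add geometric shifts for the interval (3.6) with $j=b$ and with $a'$ in place of $a$. This interval contains the remaining eigenvalues, and its endpoint ratio is at most $9m^2/b^2$.
3. In all other cases, take all computed eigenvalues of $B_Q$.

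All shifts lie in $[n^{-C},n^C]$, and

$$\|r_k(B_Q)\|_*\le n^C\eta. \tag{4.2}$$

In case 1 this follows from the Crouzeix–Palencia theorem, and in case 2 from self-adjointness. In case 3, the exact eigenvalues are positive and would give $r_k(B_Q)=0$ by the Cayley–Hamilton theorem. Replacing them one at a time and using (3.8) gives (4.2).

Since $b\log(2m/b)\le2m$, the numbers of shifts satisfy

$$k_Q\le Cm\ \text{ for every box},\qquad k_Q\le Cb\log(2m/b)\ \text{ for noncorner boxes with } m>b. \tag{4.3}$$

Eigenvalues are needed only when $m\le b^2$. Each $J_I$ is diagonally similar to a symmetric tridiagonal matrix of norm at most $1$. Bisection with Sturm counts is backward stable for such matrices (Demmel, 1997, §5.3.4). It finds one eigenvalue to absolute error $\mathcal O(\eta)$, and hence to relative error $n^C\eta$, in $\mathcal O(mb)$ operations. All intervals $I$ of one level together cost $\mathcal O(nmb)$, and the sum over the levels with $m\le b^2$ is $\mathcal O(nb^3)$.

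The eigenvalues of a parity block are needed only if $n\le b^2$. In that case we form its characteristic polynomial in exact rational arithmetic and locate the roots by Sturm's theorem. This takes $b^{\mathcal O(1)}$ bit operations.

### 4.3 Low-rank forms

A *line* is a row or a column of a box.

**Lemma 1.** *Let $R$ be supported on at most six lines of a box $Q$. Any bounded number of lines of $Z=\mathcal S_Q^{-1}R$, together with all its row sums and column sums, can be computed in $\mathcal O(mk_Q)$ operations with error at most $n^C\eta\|R\|_F$.*

*Proof.* Split $R$ into at most six rank-one terms with disjoint supports. It suffices to treat one term $R=\xi_0\zeta_0^T$. The factored ADI recurrences are
$$\alpha_j=(A_Q+p_j)^{-1}\xi_{j-1},\qquad\xi_j=\xi_{j-1}-2p_j\alpha_j,$$
$$\beta_j=(B_Q+p_j)^{-1}\zeta_{j-1},\qquad\zeta_j=\zeta_{j-1}-2p_j\beta_j .$$
By (3.2), $Z_k=\sum_j2p_j\alpha_j\beta_j^T$. By (3.7), (3.8) and (4.2), $\|Z-Z_k\|_F\le n^C\eta\|R\|_F$. Each requested output is approximated by $Z_ky$ or $Z_k^Ty$, where $y$ is a coordinate vector or $\mathbf 1$. These products are evaluated from the factors in $\mathcal O(mk)$ operations.

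Each shifted system is solved in $\mathcal O(m)$ operations. The matrices $J_I+p$ and $J+p$ are tridiagonal and strictly diagonally dominant by rows, with inverses of maximum norm at most $1/p$. Gaussian elimination is backward stable for them (Higham, 2002, §9.6), so its relative error is at most $n^C\eta$. For a parity block we add the Sherman–Morrison correction. Its denominator is $1+\gamma\mathbf 1^T(J+p)^{-1}e_0\ge1$, because $J+p$ is an M-matrix. The error is again at most $n^C\eta$ times the norm of the right-hand side.

The computed vectors therefore satisfy
$$\|\hat\xi_j-c_{p_j}(A_Q)\hat\xi_{j-1}\|_*\le n^C\eta\|\hat\xi_{j-1}\|_* .$$
All the $c_{p_j}(A_Q)$ are contractions in the same norm, and $k\le Cn$. Thus
$$\|\hat\xi_j-\xi_j\|_*\le\big((1+n^C\eta)^j-1\big)\|\xi_0\|_*\le n^C\eta\|\xi_0\| .$$
Corresponding bounds follow for $\alpha_j$, $\zeta_j$ and $\beta_j$. Each output entry is a sum of $\mathcal O(mk)$ products of size at most $n^C\|R\|_F$, so its error is at most $n^C\eta\|R\|_F$. $\square$

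### 4.4 Marching

On a leaf the right-hand side may have full rank. We reduce it to one line by marching along the index with the lower degrees, in which the coupling is stronger.

**Lemma 2.** *For any array $R$ on a leaf $Q$, all entries of $Z=\mathcal S_Q^{-1}R$ can be computed in $\mathcal O(m^2)$ operations with error at most $2^{Cg}\eta\|R\|_F$.*

*Proof.* A single point needs one division. Otherwise $m\le2g$, $a\le a'$ and $a'\ge1$. Write the rows of $Z$ and $R$ as column vectors $z_i$ and $\rho_i$, with $z_{am}=0$. By (2.4), the equations in all rows but the last read

$$z_{i+1}=\left(\frac{2q}{q-1}+4q(q+1)B_Q\right)z_i-\frac{q+1}{q-1}\,z_{i-1}-4q(q+1)\rho_i,\qquad q=q_0+2i. \tag{4.4}$$

From (2.4) and (3.5),
$$\|B_Q\|_\infty\le(2a'm)^{-2},\qquad4q(q+1)\le36(a+1)^2m^2\le144(a'm)^2 .$$
As $q\ge4$, the coefficients of $z_i$ and $z_{i-1}$ in (4.4) have maximum norms at most $39$ and $2$. A perturbation introduced at any step is therefore amplified by at most $41^m\le2^{Cg}$.

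The computation has three stages.

1. Run (4.4) from a zero first row. This gives an array $U$ for which $R-\mathcal S_QU$ is supported on the last row.
2. Apply Lemma 1 to this residual to find the first row of $Z-U$, which is also the first row of $Z$.
3. Run (4.4) again from that row.

By (4.3), each stage costs $\mathcal O(m^2)$.

One step of (4.4) commits a rounding error of at most $C\eta(\|\hat z_i\|_\infty+\|\hat z_{i-1}\|_\infty+n^2\|\rho_i\|_\infty)$. The first stage thus produces a last-row residual of size at most $2^{Cg}\|R\|_F$, with error at most $2^{Cg}\eta\|R\|_F$. By Lemma 1 and $\|\mathcal S_Q^{-1}\|\le n^C$, the first row is found with an error of the same form. The third stage multiplies this error, and its own rounding errors, by at most $2^{Cg}$. $\square$

### 4.5 Optimal complexity

Let $\mathcal T_\ell$ be the operator that restricts an array to $\Omega_\ell$, applies $\mathcal S_Q^{-1}$ on each box of level $\ell$, and extends the result by zero. Thus $\mathcal T_0=0$ and $\mathcal T_{d+1}=\mathcal S^{-1}$. Let $\mathcal M_\ell$ set the entries in $\Omega_\ell$ to zero.

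> **Algorithm 1** (nested ADI solver)
>
> **Inputs:** $F\in\mathbb R^{n\times n}$ and the shifts of Section 4.2.
>
> **Output:** an approximation $\hat X$ to the coefficients in (2.1).
>
> 1. Form $H$ by (2.3). Perform steps 2 and 3 for each of the four pairs of parities.
> 2. Set $R_0=H$. For $\ell=1,\dots,d$, compute $R_\ell=R_{\ell-1}-\mathcal S\mathcal T_\ell R_{\ell-1}$ outside $\Omega_\ell$. On $\Omega_\ell$ this array is zero.
> 3. Set $Y_{d+1}=0$. For $\ell=d+1,\dots,1$, compute $Y_{\ell-1}=Y_\ell+\mathcal M_{\ell-1}\mathcal T_\ell(R_{\ell-1}-\mathcal SY_\ell)$.
> 4. Assemble the four arrays $Y_0$ and recover $\hat X$ by (2.2).
>
> Steps 2 and 3 proceed box by box, using Lemma 2 on leaves and Lemma 1 on all other boxes.

We check that Lemma 1 supplies everything needed on a box $Q$ of level $\ell$ that is not a leaf.

In step 2, $R_{\ell-1}$ vanishes on $\Omega_{\ell-1}$, so its restriction to $Q$ is supported on the cross. Let $Z$ be the local solution, extended by zero. Outside $Q$, the array $\mathcal SZ$ has $\mathcal O(m)$ nonzero entries. They lie next to $Q$ or in row or column $0$. By (2.4), they are determined by the four outer lines of $Z$ and by its row and column sums.

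In step 3, $Y_\ell$ vanishes on $\Omega_\ell$, so the restriction of $\mathcal SY_\ell$ to $Q$ is supported on the four outer lines. The local right-hand side thus occupies at most six lines, and the solution is needed only on the cross.

All updates are made in place. The entries of $R_{\ell-1}$ on $\Omega_\ell\setminus\Omega_{\ell-1}$ are not touched by later levels of step 2, and they are kept for step 3.

**Theorem 2.** *There are absolute constants $C_0$ and $C_1$ with the following property. Let $n\ge2$, $0<\epsilon<1$, and let $g\ge\log_2n$ be an integer. Run Algorithm 1 with unit roundoff $2^{-b}$, where $b=\lceil\log_2(1/\epsilon)\rceil+C_0g$. Then, for every $F\in\mathbb R^{n\times n}$,*
$$\|X-\hat X\|_F\le\epsilon\|X\|_F,$$
*and the number of arithmetic operations is at most*
$$C_1\,n^2\log_2\left(2+\frac{\log_2(1/\epsilon)}g\right). \tag{4.5}$$
*In particular, $g=\lceil\log_2(n/\epsilon)\rceil$ gives at most $2C_1n^2$ operations with $b=\mathcal O(\log(n/\epsilon))$. The shifts do not depend on $F$. Computing them takes $\mathcal O(nb^3)$ operations if $n>b^2$, and $b^{\mathcal O(1)}$ otherwise.*

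*Proof.* The cost of the shifts was established in Section 4.2.

*Operation count.* Steps 1 and 4 cost $\mathcal O(n^2)$. The leaves correspond to disjoint dyadic squares in a square of side $2^d$, so they cost $\mathcal O(n^2)$ in total. Each level has at most one corner box. It costs $\mathcal O(m^2)$ by (4.3), so the corner boxes also cost $\mathcal O(n^2)$ in total.

Every other box has $m>2g$, and a level contains at most $(2n/m)^2$ boxes. By Lemma 1 and (4.3), these boxes cost at most
$$Cn^2\Bigg(\sum_{2g<m\le b}1+\sum_{m>b}\frac bm\log\frac{2m}b\Bigg),$$
where $m$ runs over powers of two. The first sum is at most $\log_2(b/g)$, and the second is bounded by an absolute constant. Once $C_0$ is fixed, this gives (4.5).

*Accuracy.* We must show that the losses in Lemmas 1 and 2 do not multiply from level to level. Boxes of one level are uncoupled, so $\mathcal T_\ell$ inverts the principal submatrix of $\mathcal S$ on $\Omega_\ell$. As these sets are nested,

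$$\mathcal T_j\mathcal S\mathcal T_\ell=\mathcal T_\ell\mathcal S\mathcal T_j=\mathcal T_j\qquad(j\le\ell).$$

Put $\mathcal P_\ell=I-\mathcal S\mathcal T_\ell$ and $\mathcal N_\ell=I-\mathcal T_\ell\mathcal S$. These operators, like $\mathcal S$ and $\mathcal T_\ell$, have norm at most $n^C$. For $j\le\ell$ they satisfy

$$\mathcal P_\ell\mathcal P_j=\mathcal P_\ell,\qquad\mathcal N_j\mathcal N_\ell=\mathcal N_\ell,\qquad\mathcal N_\ell\mathcal M_\ell=\mathcal N_\ell,\qquad\mathcal M_\ell\mathcal N_\ell=\mathcal M_\ell, \tag{4.6}$$

$$\mathcal N_{\ell-1}\mathcal T_\ell\mathcal P_{\ell-1}=\mathcal T_\ell-\mathcal T_{\ell-1}. \tag{4.7}$$

The computed arrays obey $\hat R_0=H+D_0$ and
$$\hat R_\ell=\mathcal P_\ell\hat R_{\ell-1}+D_\ell,\qquad\hat Y_{\ell-1}=\mathcal M_{\ell-1}\big(\mathcal N_\ell\hat Y_\ell+\mathcal T_\ell\hat R_{\ell-1}+E_\ell\big),$$
where $D_\ell$ vanishes on $\Omega_\ell$. Apply Lemmas 1 and 2 to the computed inputs. With $\delta=2^{Cg}\eta$, they give
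$$\|D_0\|_F\le\delta\|H\|_F,\qquad\|D_\ell\|_F\le\delta\|\hat R_{\ell-1}\|_F,\qquad\|E_\ell\|_F\le\delta\big(\|\hat R_{\ell-1}\|_F+\|\hat Y_\ell\|_F\big).$$

Since $\mathcal P_\ell D_\ell=D_\ell$, upward induction on $\ell$ and downward induction on $j$, using (4.6), give

$$\hat R_\ell=\mathcal P_\ell\Big(H+\sum_{i=0}^\ell D_i\Big),\qquad\hat Y_j=\mathcal M_j\sum_{\ell=j+1}^{d+1}\mathcal N_{\ell-1}\big(\mathcal T_\ell\hat R_{\ell-1}+E_\ell\big). \tag{4.8}$$

The first identity yields $\|\hat R_\ell\|_F\le n^C(\|H\|_F+\delta\max_{i<\ell}\|\hat R_i\|_F)$. When $C_0$ is so large that $n^C\delta\le1/2$, it follows that $\|\hat R_\ell\|_F\le2n^C\|H\|_F$ for all $\ell$. The second identity bounds the $\hat Y_j$ in the same way. Every $D_\ell$ and $E_\ell$ therefore has norm at most $n^C\delta\|H\|_F$.

Take $j=0$ in (4.8) and use (4.7). The sum telescopes to
$$\hat Y_0-\mathcal S^{-1}H=\sum_{i=0}^d(\mathcal S^{-1}-\mathcal T_i)D_i+\sum_{\ell=1}^{d+1}\mathcal N_{\ell-1}E_\ell .$$
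The norm of the right-hand side is at most $n^C\delta\|H\|_F\le n^C\delta\|Y\|_F$. Step 4 multiplies this error by at most $n^C$ and adds a rounding error of at most $n^C\eta\|Y\|_F$. Altogether,
$$\|X-\hat X\|_F\le2^{Cg-b}\|X\|_F\le2^{(C-C_0)g}\,\epsilon\,\|X\|_F,$$
and it remains to take $C_0\ge C$. $\square$

The order $n^2$ is optimal because the solution has $n^2$ independent entries. If $g=\lceil\log_2(n/\epsilon)\rceil$ and $\log(1/\epsilon)\le n^{1/3}$, then $b=\mathcal O(n^{1/3})$, and the total including the shifts is $\mathcal O(n^2)$. For a tolerance $\epsilon=n^{-s}$ with fixed $s>0$, this compares with $\mathcal O(n^2\log^2n)$ from Theorem 1 or from Fortunato & Townsend (2020), and with $\mathcal O(n^2\log n)$ from an iteration with a fixed contraction factor and linear cost per step.

**Remark 2.** About $\log_2(1/\epsilon)$ bits per entry are needed merely to represent the answer, and the working precision can be kept close to this. For $0<\theta\le1$, the choice $g=\lceil\log_2n+\theta C_0^{-1}\log_2(1/\epsilon)\rceil$ uses $(1+\theta)\log_2(1/\epsilon)+\mathcal O(\log n)$ bits and $\mathcal O(n^2\log(2/\theta))$ operations. With only $\mathcal O(\log n)$ guard bits, that is, with $g=\lceil\log_2n\rceil$, the count is still $\mathcal O(n^2\log\log(1/\epsilon))$ as $\epsilon\to0$.

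## 5. Concluding remarks

For the US discretization of the Dirichlet problem on a square, an ADI iteration count independent of $n$ requires no smoothness beyond square integrability of $f$. From a zero initial guess, its worst-case order is $\log^2(1/\epsilon)$. Within a nested dissection, with precomputed shifts and $\mathcal O(\log(n/\epsilon))$-bit arithmetic, a solve to any relative tolerance takes no more operations than a fixed number of ordinary ADI steps.

The counts refer to arithmetic operations from coefficients to coefficients. They exclude transforms from function values, and they are not bit counts. We have not optimized the constants or run numerical experiments, so we make no claim about the size at which Algorithm 1 becomes faster in double precision. Neumann and Robin conditions are not covered, since (3.3) and the positivity of the eigenvalues of $G$ are specific to the Dirichlet problem.
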